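# Sharp gap theorems for step-by-step fiducial and posterior distributions in continuous exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the total variation distance between the step-by-step fiducial distribution and Bayesian posteriors, in a regular natural exponential family on $\mathbb R^d$ whose sample sums eventually have bounded densities. Take a fixed smooth positive prior with eventually proper posteriors. Then either the two distributions coincide whenever the sum has a density, or their distance has exact order $n^{-1/2}$, $n^{-1}$, $n^{-3/2}$ or $n^{-5/2}$. If the prior is arbitrary and may change with $n$, the smallest expected distance is either zero or, at almost every parameter value, at least of order $n^{-5}$. The four rates and the bound $n^{-5}$ are attained in every dimension $d\ge2$.

**Keywords:** fiducial prior, mixed parameterization, natural exponential family, saddlepoint expansion, Schwarzian derivative, total variation.

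## 1 Introduction

Whether a fiducial distribution (FD) is a Bayesian posterior is one of the oldest questions about Fisher's argument. For a real parameter, Lindley (1958) showed that this happens only in transformed location models. For several parameters, Fraser (1961) proved that a group structure is sufficient, and Taraldsen and Lindqvist (2015) gave a more general sufficient condition. Approximate agreement is far more common. It underlies the matching priors of Welch and Peers (1963) and the default priors of Fraser et al. (2010); see Fraser (2011) for its limits. For generalized FDs, Sonderegger and Hannig (2014) prove asymptotic normality, and Pal Majumder and Hannig (2016) study higher order coverage.

We work with the step-by-step FD of Veronese and Melilli (2018a), which formalizes a procedure of Fisher (1973). Let $S$ be the sum of $n$ i.i.d. observations from a natural exponential family (NEF) on $\mathbb R^d$ with densities $\exp\{\theta\cdot x-M(\theta)\}$. Fix any system of linear coordinates, and write $s_{<k}=(s_1,\dots,s_{k-1})$, $\theta_{\ge k}=(\theta_k,\dots,\theta_d)$, and so on. The conditional distribution function $F_k$ of $S_k$ given $S_{<k}$ depends only on $\theta_{\ge k}$. The fiducial density is

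$$h_s(\theta)=\prod_{k=1}^d\Big|\frac{\partial}{\partial\theta_k}F_k(s_k\mid s_{<k};\theta_{\ge k})\Big|. \tag{1}$$

Its total mass is at most one, and we do not need to assume equality. A prior whose posterior equals (1) is called a *fiducial prior*.

Veronese and Melilli (2015, 2018a) determine when a fiducial prior exists in real NEFs and in conditionally reducible NEFs. Our starting point is their asymptotic study, Veronese and Melilli (2018b). For $d=1$ they show that the FD and the Jeffreys posterior agree up to $O(n^{-1})$. They also observe that second order matching forces the variance function to be $(c_1\mu+c_2)^2$. This leaves the normal and gamma families, where the agreement is exact, so that for $d=1$ a single asymptotic coefficient decides exactness. For $d>1$ they prove that the FD and the posterior have the same normal limit.

We ask how close the two distributions can be, in any dimension, without being equal. To our knowledge, no finite order of agreement was known to imply equality when $d>1$.

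In Section 2.1 we expand the FD to arbitrary order. In Section 2.2 we find all the rates that are possible with a fixed smooth prior, with a criterion for each. Two rates appear that do not exist for $d=1$, the rate $n^{-2}$ never occurs, and agreement to order $o(n^{-5/2})$ is exact agreement. In Section 3 we allow arbitrary priors depending on $n$, and the threshold becomes $n^{-5}$. Both thresholds are the same for all $d\ge2$, and one explicit family attains both. Lattice and curved families are not treated. The proofs are collected in the Appendix.

## 2 Distance between fiducial and posterior distributions: the fixed prior case

### 2.1 An expansion of arbitrary order

We assume the following throughout.

**(A)** The natural parameter space $\Theta$ is open and, for each $\theta\in\Theta$, the sum $S$ has a bounded Lebesgue density for some $n$.

For large $n$ the density $p_\theta(s)$ of $S$ has a continuous version, which is the one we use. We put $h_s(\theta)=0$ where (1) is undefined. Let $\mu=\nabla M$, $V=\nabla^2M$ and $\mathcal M=\mu(\Theta)$. From now on $x=s/n$, and $\hat\theta=\mu^{-1}(x)$. The *diagonal* is the set $\{(x,\theta):x=\mu(\theta)\}$.

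The mixed parameter $(\mu_{\le k},\theta_{>k})$ is an analytic coordinate system. It ranges over the product of the corresponding projections of $\mathcal M$ and $\Theta$; see Barndorff-Nielsen (1978, Theorem 8.4). Define

$$\psi_k(x_{\le k};\theta_{>k})=\min_{\theta_{\le k}}\{M(\theta)-\theta_{\le k}\cdot x_{\le k}\},\qquad L_k(x_{\le k};\theta_{>k})=-\tfrac12\log\det V_{[k]},$$

where $V_{[k]}$ is the leading $k\times k$ block of $V$ at the minimizer. In particular $\psi_0=M$ and $L_0=0$. The function $\psi_k$ is strictly convex in $\theta_{>k}$, and its Hessian in $x_{\le k}$ is $-V_{[k]}^{-1}$.

When an index $k$ is under discussion, we hold $(x_{<k},\theta_{>k})$ fixed and write

$$t=\theta_k,\qquad y=x_k,\qquad \kappa_0(t)=\psi_{k-1},\qquad \kappa_1(t)=L_{k-1}.$$

The open interval over which $t$ ranges is $I_k=I_k(\theta_{>k})$, and $\hat t=\hat t(y)$ solves $\kappa_0'(\hat t)=y$. Divided differences are written $f[t,t']=\{f(t')-f(t)\}/(t'-t)$.

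**Proposition 1.** *Assume (A). Near the diagonal, for large $n$,*

$$h_s(\theta)=n^d\,p_\theta(s)\prod_{k=1}^d\sigma_k,\qquad \log\sigma_k\sim\sum_{l\ge0}\ell_{k,l}(x,\theta)\,n^{-l}, \tag{2}$$

*where $\sigma_k$ depends only on $n$ and $(x_{\le k},\theta_{\ge k})$. The expansion holds to every order, uniformly in a neighborhood of each point of the diagonal. Its coefficients are analytic on $\mathcal M\times\Theta$, and $\ell_{k,0}=\log\kappa_0'[t,\hat t]$.*

*Moreover, locally uniformly in $x$, there is a constant $C$ such that $h_{nx}$ gives mass $1-O(n^{-N})$, for every $N$, to the set $|\theta-\hat\theta|\le Cn^{-1/2}\log n$.*

To leading order, the FD is therefore the posterior for the data dependent prior

$$J(x,\theta)=\exp\sum_k\ell_{k,0}(x,\theta).$$

### 2.2 The four possible rates

Call a prior $\pi$ *regular* if it is a positive $C^\infty$ density on $\Theta$, free of $n$, and if for each $x\in\mathcal M$ the posterior given $S=nx$ is proper for some $n$. The prior itself may be improper. Put

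$$\delta_n(x)=\int_\Theta|h_{nx}(\theta)-\pi(\theta\mid nx)|\,d\theta .$$

Four conditions enter the description of $\delta_n$. The first two are as follows.

**(C0)** $\nabla\log\pi(\theta)=\nabla_\theta\log J(x,\theta)$ on the diagonal.

**(C1)** For every $k$ and every $(x_{<k},\theta_{>k})$, the function $(\kappa_0'')^{-1/2}$ is affine in $t$.

For $d=1$, (C0) selects the Jeffreys prior and (C1) says that $V=(c_1\mu+c_2)^2$.

**Proposition 2.** *Assume (A) and (C1). After changing the signs of some coordinates, each index $k$ is of one of two types:*

$$\begin{aligned}&\text{normal:}&&I_k=\mathbb R,&&\psi_{k-1}=\rho_k+e_k\theta_k+\tfrac12q_k\theta_k^2;\\ &\text{gamma:}&&I_k=(-\infty,c_k),&&\psi_{k-1}=\rho_k-e_kb_k-\alpha_k\log b_k,\qquad b_k=c_k(\theta_{>k})-\theta_k.\end{aligned}$$

*The coefficients are analytic functions of $(x_{<k},\theta_{>k})$, and $q_k,\alpha_k>0$. At a gamma index, $e_k$ depends only on $x_{<k}$ and the shape $\alpha_k$ is concave in $\theta_{>k}$.*

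Under (C1) we can state the other two conditions.

**(C2)** As a function of $\theta_k$, with $(\mu_{<k},\theta_{>k})$ fixed, $\det V_{[k-1]}$ is constant at each normal index. At each gamma index it is proportional to $b_k^{-p_k}$, for a fixed integer $p_k\ge0$.

**(C3)** The shapes $\alpha_k(x_{<k};\theta_{>k})$ do not depend on $\theta$.

The main step of the argument is that (C1) and (C2) leave the shapes very little freedom.

**Proposition 3.** *Assume (A), (C1) and (C2). Then each shape $\alpha_k$ is either a function of $x$ alone, or has the form $B_k(x)\,b_l(\theta)$ for a gamma index $l>k$. Furthermore, $J(x,\theta)$ is a function of $x$ times*

$$\pi_0(\theta)=\prod_{k\text{ gamma}}\{\alpha_k(x^0;\theta)/b_k(\theta)\}^{p_k+1}, \tag{3}$$

*where $x^0\in\mathcal M$ is any fixed point.*

**Theorem 1.** *Assume (A) and let $\pi$ be a regular prior. Exactly one of the following holds.*

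1. *The FD equals the posterior almost surely, for every $n$ for which $S$ has a density.*
2. *There is an $r\in\{1/2,\ 1,\ 3/2,\ 5/2\}$ such that $n^r\delta_n(x)$ converges, locally uniformly on $\mathcal M$, to a continuous function that is not identically zero.*

*The first case holds if and only if (C0)–(C3) hold. In the second case:*

- *$r=1/2$ if and only if (C0) fails;*
- *$r=1$ if and only if (C0) holds and $\partial_x\partial_\theta\log J$ does not vanish identically on the diagonal;*
- *$r=5/2$ if and only if (C0)–(C2) hold and (C3) fails, and then the limit is positive everywhere.*

*For $d=1$ only $r=1/2$ and $r=1$ are possible. For every $d\ge2$ all four values occur.*

**Corollary 1.** *In the setting of Theorem 1, if $\delta_n(x)=o(n^{-3/2})$ for all $x$, then $\delta_n(x)=O(n^{-5/2})$. If $\delta_n(x)=o(n^{-5/2})$ for all $x$, then $\pi$ is a fiducial prior and $\pi\propto\prod_{k\text{ gamma}}b_k^{-p_k-1}$.*

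*Example 1* (Normal model). For a normal observation $W$, take the statistic $(W,W^2/2)$ and put $b=-\theta_2$. Then $M=\theta_1^2/(2b)-\frac12\log b$ and $\psi_1=-bx_1^2/2-\frac12\log b$. The first index is normal. The second is gamma, with $\alpha_2=1/2$ and $p_2=1$. Hence $b^{-2}\,d\theta$, the familiar right Haar prior, is a fiducial prior. ⋄

*Example 2* (Gamma model and two relatives). Let $\theta=(-\beta,t)$ with $\beta,t>0$, fix $\gamma\ge0$, and consider

$$M=(t+\gamma)\log\frac{t+\gamma}{\beta}-(t+\gamma)+\kappa(t),\qquad \pi\propto\beta^{-1}\kappa''(t)^{1/2}. \tag{4}$$

The Appendix shows that each choice below defines a NEF satisfying (A), and that the priors are regular. Here

$$\psi_1=(t+\gamma)\log x_1+\kappa(t),\qquad L_1=\tfrac12\log(t+\gamma)-\log x_1,\qquad J=(x_1/\beta)\,\kappa'[t,\hat t],$$

so (C0) holds.

(a) Let $\gamma=0$ and $\kappa(t)=\log\Gamma(t)-t\log t+t$. This is the gamma model with unknown shape and rate. The function $t^2\kappa''(t)$ tends to $1$ at zero and to $1/2$ at infinity, so $(\kappa'')^{-1/2}$ is not affine and $r=1$. The Jeffreys prior has an extra factor $t^{1/2}$ and gives $r=1/2$.

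(b) Let $\gamma>0$ and $\kappa(t)=-\log t$. Now $J/\pi$ is free of $\theta$, but (C2) fails. Hence $r=3/2$.

(c) Let $\gamma=0$ and $\kappa(t)=-\log t$. Then (C0)–(C2) hold, but $\alpha_1=t$ violates (C3). Hence $r=5/2$, and the proof of Theorem 1 gives

$$\delta_n(x)\sim \frac{E|N(0,1)|}{12\,\hat t}\;n^{-5/2}.$$ ⋄

## 3 Distance between fiducial and posterior distributions: the arbitrary prior case

A prior that changes with $n$ can absorb some terms of (2), and one might expect that in some families it can absorb them all. Define

$$\Delta_n(\theta)=\inf_\Pi E_\theta\,\|H_S-\Pi(\cdot\mid S)\|,$$

where $H_s$ is the measure with density (1) and $\|\cdot\|$ is the total variation norm. The infimum is over all $\sigma$-finite priors with almost surely proper posteriors. No smoothness is required, and the prior may depend on $n$ and on the true parameter value.

**Theorem 2.** *Assume (A). If (C1)–(C3) hold, then $\Delta_n\equiv0$ for every $n$ for which $S$ has a density. Otherwise*

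$$\liminf_{n\to\infty}\,n^5\Delta_n(\theta)>0\qquad\text{for Lebesgue almost every }\theta\in\Theta .$$

*For every $d\ge2$ there is a family of the second kind with $\Delta_n(\theta)=O(n^{-5})$ for all $\theta$.*

Thus, under (A), a FD that can be approximated by posteriors to order $o(n^{-5})$ on a set of positive measure is itself a posterior, for a prior that does not depend on $n$.

*Example 2 ctd.* In case (c), replace $\kappa''(t)$ in the prior by the conditional variance of $S_2$ given $S_1$. The proof of Theorem 2 shows that this prior, restricted to a compact neighborhood of the true value, lowers the expected distance from order $n^{-5/2}$ to $O(n^{-5})$. At almost every $\theta$, no sequence of priors achieves a smaller order. ⋄

## Appendix

Identities between series in $n^{-1}$ are understood coefficient by coefficient.

*Proof of Proposition 1.* Write $p_\theta(s)=m_n(s)\exp\{\theta\cdot s-nM(\theta)\}$ and

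$$T_k=\log\int \exp(\theta_{>k}\cdot s_{>k})\,m_n(s)\,ds_{>k},\qquad T_0=nM .$$

The conditional density of $S_k$ is $\exp(\theta_ks_k+T_k-T_{k-1})$.

A compact subset of $\Theta$ lies in the interior of a polytope contained in $\Theta$. Apply (A) at its vertices. For a large fixed $n$, $p_\theta(s)$ is then continuous and decays exponentially in $s$, uniformly on the compact set. The same is true of its marginals. The classical saddlepoint expansion (Barndorff-Nielsen and Cox, 1979; Jensen, 1995, Ch. 2) therefore gives

$$T_k+\tfrac k2\log(2\pi n)\sim n\psi_k+L_k+\sum_{l\ge1}a_{k,l}\,n^{-l}. \tag{A.1}$$

This holds to every order, uniformly on compact sets of $(x_{\le k},\theta_{>k})$. The $a_{k,l}$ are polynomials in the cumulants and the entries of $V_{[k]}^{-1}$, so they are analytic.

Fix $k$. Let $K(t)=\sum_l\kappa_l(t)n^{-l}$ and $\Psi(y)$ be the right side of (A.1) divided by $n$, for the indices $k-1$ and $k$ respectively. Let $f_t$ be the conditional density of $S_k/n$, and let $\bar m(t)=n^{-1}\partial_tT_{k-1}$ be its mean. Differentiating $F_k$ gives the product in (2), where $\sigma_k$ is a multiple of the Stein kernel:

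$$\sigma_k(y,t)f_t(y)=n\int_{-\infty}^y\{\bar m(t)-y'\}f_t(y')\,dy' .$$

We expand it by a recursion of the kind used by Temme (1982). Consider the equation

$$n^{-1}\partial_y\sigma+\{t+\Psi'(y)\}\sigma=m(t)-y \tag{A.2}$$

for formal series $\sigma=\sum\sigma^{(l)}n^{-l}$ and $m=\sum m^{(l)}n^{-l}$. The leading term of $\Psi'$ is $-\hat t$. At order $n^{-l}$, the equation therefore expresses $(t-\hat t)\sigma^{(l)}$ as $m^{(l)}(t)$ plus a known analytic function. Exactly one choice of $m^{(l)}$ makes this sum vanish at $y=\kappa_0'(t)$, and then $\sigma^{(l)}$ is analytic in all its variables. In particular $\sigma^{(0)}=\kappa_0'[t,\hat t]>0$.

Truncate $\sigma$, $m$ and the expansion of $T_k$ in $f_t$ at a high order, and mark the results with tildes. On a small fixed interval centered at $\kappa_0'(t)$,

$$\partial_y(\tilde\sigma\tilde f_t)=n\{\tilde m-y+O(n^{-N})\}f_t .$$

On this interval $f_t$ is within constant factors of $n^{1/2}e^{-nI}$, where $I=\kappa_0(t)-\kappa_0(\hat t)-(t-\hat t)y$ is convex in $y$ with minimum zero at the center. By Chernoff's bound and (A.1), the tails outside the interval and their first moments are exponentially small.

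Integrating over the interval gives $\bar m=\tilde m+O(n^{-N})$. Integrating this in $t$ and comparing with (A.1) gives $m=K'$. Integrating instead between $y$ and the nearer endpoint gives

$$\sigma_kf_t-\tilde\sigma\tilde f_t=O(n^{1-N})f_t(y)+O(e^{-cn}),\qquad c>0.$$

This proves (2) for $y$ close enough to the center.

Finally, for $t$ near $\hat t$, Chernoff's bound gives $F_k\le Ce^{-cn(t-\hat t)^2}$ when $t>\hat t$, and the same bound for $1-F_k$ when $t<\hat t$. So the $k$-th factor of (1) gives mass $1-O(n^{-N})$ to $|t-\hat t|\le n^{-1/2}\log n$. The function $\hat t$ is smooth in $\theta_{>k}$ and equals $\hat\theta_k$ at $\hat\theta_{>k}$. Taking $k=d,\dots,1$ in turn proves the last assertion. ⋄

Let $E_{t'}$ denote the Laplace expansion of integration against $f_{t'}$ near $\kappa_0'(t')$. It acts linearly on series in $n^{-1}$, and

$$E_{t'}g=g(\kappa_0'(t'))+O(n^{-1}),\qquad E_{t'}1=1,\qquad E_{t'}y=K'(t').$$

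By (A.2), $\partial_y(\sigma f_{t'})=n\{K'(t)-y+(t'-t)\sigma\}f_{t'}$. Hence

$$E_{t'}\sigma(\cdot,t)=K'[t,t']. \tag{A.3}$$

Let $\mathcal S=-2(K'')^{1/2}\{(K'')^{-1/2}\}''$ be the Schwarzian derivative of $K'$.

**Lemma 1.** *Suppose that $\mathcal S=O(n^{-N})$ identically in $t$, with $N\ge0$. Then $\log\sigma-\log K'[t,\hat t]$ is free of $t$ modulo $n^{-N-1}$. In particular, at $t=\hat t$ and modulo $n^{-N-1}$,*

$$\partial_t\log\sigma=\frac{K'''}{2K''},\qquad \partial_y\partial_t\log\sigma=\frac{\mathcal S}{6\kappa_0''}. \tag{A.4}$$

*Proof.* For $N=0$ the first claim is the formula for $\sigma^{(0)}$. Let $N\ge1$ and $B=(K'')^{1/2}$. Modulo $n^{-N}$ the function $1/B$ is affine. To the same order, $K'[t,t']=B(t)B(t')$ and $B=\lambda_0+\lambda_1K'$, for series $\lambda_0,\lambda_1$ free of $t$. So we can write

$$K'[t,t']=B(t)\{\lambda_0+\lambda_1K'(t')\}+n^{-N}\omega(t,t')+O(n^{-N-1}).$$

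By (A.3) and the properties of $E_{t'}$,

$$\sigma=B(t)(\lambda_0+\lambda_1y)+n^{-N}\omega(t,\hat t)+O(n^{-N-1}).$$

Thus $\sigma/(\lambda_0+\lambda_1y)$ and $K'[t,\hat t]/\{\lambda_0+\lambda_1K'(\hat t)\}$ agree modulo $n^{-N-1}$, because both denominators have leading term $\kappa_0''(\hat t)^{1/2}$. This proves the first claim. Formula (A.4) follows from the classical identities $\partial_t\log K'[t,t']=K'''/(2K'')$ and $\partial_t\partial_{t'}\log K'[t,t']=\mathcal S/6$ at $t'=t$. ⋄

*Proof of Proposition 2.* We first show that $\kappa_0\to\infty$ at a finite endpoint $t^*$ of $I_k$. Otherwise there are points $\theta^m$, with $\theta^m_k\to t^*$ and $\theta^m_{>k}$ fixed, at which $M(\theta)-\theta_{<k}\cdot x_{<k}$ is bounded above. For each $\mu\in\mathcal M$, the function $M(\theta)-\theta\cdot\mu$ is bounded below. Choose finitely many $\mu$ such that $x_{<k}$ is interior to the convex hull of their projections. It follows that $\theta^m$ is bounded. By Fatou's lemma a limit point belongs to $\Theta$, so $t^*\in I_k$, which is impossible.

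By (C1), a finite endpoint must therefore be the zero of the affine function $(\kappa_0'')^{-1/2}$. This gives the two forms. The type does not vary with $(x_{<k},\theta_{>k})$, because parallel sections of an open convex set have the same recession cone. The coefficients are analytic because they can be expressed through derivatives of $\kappa_0$; for instance $b_k=2\kappa_0''/\kappa_0'''$.

At a gamma index the range of $\kappa_0'$ is $(e_k,\infty)$. This range is the section at $x_{<k}$ of a projection of $\mathcal M$, so $e_k$ is free of $\theta$. Put $D_k=x_k-e_k$. The minimum defining $\psi_k$ is attained at $b_k=\alpha_k/D_k$, and

$$\psi_k=\rho_k-c_kx_k+\alpha_k+\alpha_k\log(D_k/\alpha_k). \tag{A.5}$$

This function is convex in $\theta_{>k}$. Dividing by $-\log D_k$ and letting $D_k\downarrow0$ shows that $\alpha_k$ is concave. ⋄

Under (C1), $\sigma^{(0)}$ equals $q_k$ at a normal index and $D_k/b_k$ at a gamma index.

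**Lemma 2.** *Assume (C1). Suppose that, at the index $k$, the function $\kappa_1''(\kappa_0'')^{-3/2}$ is always affine in $t$. Then (C2) holds at $k$, and $\ell_{k,1}\equiv0$.*

*Proof.* We have $e^{2\kappa_1}=\det(-\nabla_x^2\psi_{k-1})$. At a normal index this is a polynomial in $t$. By hypothesis $\kappa_1$ is also a polynomial, so it is constant.

At a gamma index $e^{2\kappa_1}$ is a polynomial in $b$ and $\log b$. By hypothesis it equals $Cb^p\exp(\lambda b+\lambda'/b)$. Its growth at zero and at infinity forces $\lambda=\lambda'=0$ and $p\in\{0,1,\dots\}$. By continuity $p$ is constant.

Thus, modulo $n^{-2}$, $K'=e+qt$ in the first case and $K'=e+\{\alpha-p/(2n)\}/b$ in the second. In both cases $E_{t'}\sigma^{(0)}=K'[t,t']+O(n^{-2})$. By (A.3), $\sigma^{(1)}=0$. ⋄

*Proof of Proposition 3.* The affine structure used below is suggested by the theory of cuts; see Barndorff-Nielsen and Koudou (1995). We need two elementary facts.

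(F1) A positive concave function on a line is constant.

(F2) A positive semidefinite matrix $G(u)$ that is affine on an open convex set has constant kernel. Indeed, the nonnegative affine function $v^TG(u)v$ vanishes everywhere if it vanishes at one point.

Let $g_1<g_2<\cdots$ be the gamma indices, and put $g_0=0$. In the induction that follows, $\alpha_i$ and $D_i$ refer to the index $g_i$.

By induction on $j$, we replace $x_{\le g_j}$ by linear coordinates $(u,w)$, where $u=(z_1,y_1,\dots,z_j,y_j)$. The $y_i$ are real, and the vectors $z_i$ and $w$ may be empty. For $k\ge g_j$, such a change leaves $\psi_k$ unaltered and multiplies $\det V_{[k]}$ by a constant. Put $\eta=(\theta_w,\theta_{>g_j})$ and

$$\psi(u;\eta)=\min_{\theta_u}\{M-\theta_u\cdot u\},$$

and let $V_u$ be the $u$-block of $V$. The induction hypothesis is that, for some $P\subset\{1,\dots,j\}$:

(a) $\psi$ is a quadratic polynomial in $\theta_w$, which ranges over a whole space.

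(b) $\psi=A(u;\eta)+\sum_{i\in P}\alpha_i\log(D_i/\alpha_i)$, with $A$ affine in $u$. For $i\in P$, $\alpha_i$ is an affine function of $(z_1,y_1,\dots,z_{i-1},y_{i-1})$ with coefficients depending on $\theta_{>g_j}$. Also, $y_i-D_i$ is a function of the coordinates preceding $y_i$.

(c) $1/\det V_u$ is a function of $u$ times $\prod_{i\in P}\alpha_i^{m_i}$, with positive integers $m_i$.

(d) For $i\le j$ outside $P$, $\alpha_i=B_i(x)b_l$ for a later gamma index $l$.

For $j=0$ there is nothing to prove. Assume (a)–(d) for $j$.

*Step 1: the next normal indices.* By (F1) and Proposition 2, the $\alpha_i$ with $i\in P$ do not depend on the parameters of the normal indices that immediately follow $g_j$. If no gamma index remains, these shapes are free of $\theta$, and the first assertion is proved. Otherwise let $g=g_{j+1}$ and $z=(w,x_{g_j+1},\dots,x_{g-1})$.

We claim that $\psi_{g-1}$ is quadratic in $z$, and that $z$ ranges over a whole space. By (a), the corresponding statement holds for $\psi_{g_j}$ and $w$. Suppose that, at a normal index, $\psi_{k-1}=\rho+et+qt^2/2$ is a concave quadratic in the components of $z$ introduced so far, for every real $t$. Then $\rho$, $e$ and $q$ are quadratic in these components. Letting $|t|\to\infty$ shows that $q$ is concave, hence constant by (F1), and then that $e$ is affine. So $\psi_k=\rho-(x_k-e)^2/(2q)$ is quadratic, with $x_k\in\mathbb R$. The claim follows.

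At the index $g$ write $\psi_{g-1}=\rho-eb-\alpha\log b$. Again the three coefficients are quadratic in $z$. Letting $b\downarrow0$ shows that $\alpha$ is concave in $z$, hence free of $z$. Thus

$$-\nabla_z^2\psi_{g-1}=bE+R,$$

where $E=\nabla_z^2e$ and $R=-\nabla_z^2\rho$ are positive semidefinite and $E+R$ is positive definite.

*Step 2: the earlier shapes are affine in $b$.* Fix $\theta_{>g}$, and let $\mathcal L$ be the span of $1$, $b$ and $\log b$. The function $A$ is quadratic in $\theta_z$ and affine in $u$. Minimizing (b) over $\theta_z$ therefore gives

$$\psi_{g-1}\big|_{z=0}=\Phi(u;b)+\sum_{i\in P}\alpha_i\log(D_i/\alpha_i),$$

with $\Phi$ rational in $u$. As a function of $b$, the left side is in $\mathcal L$.

We show that $\alpha_i\in\mathcal L$ by downward induction on $i\in P$. Subtract the terms $\alpha_l\log D_l$ with $l>i$, already known to be in $\mathcal L$, and differentiate twice in $y_i$. This shows that

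$$\partial_{y_i}^2\Phi-\frac{\alpha_i}{D_i^2}-\sum_{l\in P,\ l>i}\frac{(\partial_{y_i}\alpha_l)^2}{\alpha_l}\in\mathcal L .$$

The expression is rational in $y_i$. Membership in $\mathcal L$ is defined by linear relations among finitely many values of $b$, so it passes to the Laurent coefficients at $D_i=0$. The second derivative of a rational function has no term in $D_i^{-2}$, and the last sum has only simple poles. Hence $\alpha_i\in\mathcal L$.

Concavity makes the coefficient of $\log b$ in $\alpha_i$ nonnegative. Positivity near $b=0$ makes it nonpositive. So $\alpha_i$ is affine in $b$.

*Step 3: use of (C2).* By (c) and the block determinant formula, (C2) says that

$$\det(bE+R)\prod_{i\in P}\alpha_i^{m_i}\ \propto\ b^{p_g}.$$

Each factor is a polynomial in $b$, so each is a monomial. Thus $P=P'\cup P''$, where $\alpha_i$ is free of $b$ for $i\in P'$ and $\alpha_i=B_ib$ for $i\in P''$. By connectedness the partition is the same for all $(u,\theta_{>g})$. We can rewrite (b) as

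$$\psi=\tilde A+bG+\sum_{i\in P'}\alpha_i\log(D_i/\alpha_i),\qquad G=\sum_{i\in P''}B_i\log(D_i/B_i), \tag{A.6}$$

with $\tilde A$ affine in $u$. In particular, the Hessian of $\psi$ in $(\theta_z,\theta_g)$ is affine in $u$.

Fix $(u,\theta_{>g})$. Since $\det(bE+R)$ is a monomial, there are coordinates $z=(z^1,z^2)$ in which $E=\operatorname{diag}(I,0)$ and $R=\operatorname{diag}(0,I)$. Let $(\lambda^1,\lambda^2)$ and $(\nu^1,\nu^2)$ be the linear coefficients of $e$ and $\rho$. Maximizing $\psi_{g-1}+\theta_z\cdot z$ over $z$ gives, up to an affine function of $b$,

$$\psi=-\alpha\log b+\frac{|\theta_{z^1}+\nu^1-b\lambda^1|^2}{2b}+\frac{|\theta_{z^2}+\nu^2-b\lambda^2|^2}{2}.$$

As $b\to\infty$, its Hessian in $(\theta_z,\theta_g)$ tends to a matrix with range

$$\mathcal N=\{(v,\nabla_ze\cdot v):v\in\ker E\}.$$

The subspace $\mathcal N$ is determined by $e$, so it is free of $\theta$. By (F2), applied to the limiting Hessian in the original coordinates, it is also free of $u$.

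*Step 4: the new coordinates.* We can therefore choose fixed linear coordinates $z=(z',w')$ with $\ker E=\{z'=0\}$. We can also subtract a fixed linear function of $z$ from $x_g$ to obtain a coordinate $y'$ that vanishes on $\mathcal N$. This does not change $b$, $\alpha$, $E$, $R$ or $D=x_g-e$. In the new coordinates

$$e=\tfrac12(z'-a)^T\Sigma^{-1}(z'-a)+e_0,$$

where $\Sigma$, $a$ and $e_0$ depend only on $u$.

The matrix $R$ is positive definite on $\ker E$ and has rank $\dim w'$. Hence $\max_{w'}(\rho+\theta_{w'}\cdot w')$ is affine in $z'$ and quadratic in $\theta_{w'}$. Write it as $\zeta\cdot(z'-a)+f$, where $\zeta$ and $f$ depend on $u$ and on $\eta'=(\theta_{w'},\theta_{>g})$. With $\xi=\theta_{z'}$,

$$\psi=-\alpha\log b-e_0b+a\cdot\xi+\frac{(\xi+\zeta)^T\Sigma(\xi+\zeta)}{2b}+f .$$

Compare with (A.6), using the linear independence of the functions of $(\xi,b)$ that appear here. It follows that

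$$\alpha,\quad a,\quad \Sigma,\quad \Sigma\zeta,\quad \zeta^T\Sigma\zeta,\quad e_0+G,\quad f-\sum_{i\in P'}\alpha_i\log(D_i/\alpha_i)$$

are all affine in $u$. The matrix $(I,\zeta)^T\Sigma(I,\zeta)$ has kernel spanned by $(-\zeta,1)$. So $\zeta$ is free of $u$, by (F2).

Let $u'=(u,z',y')$. The function $\psi$ associated with $u'$ is

$$\zeta\cdot(z'-a)+f-c_gy'+\alpha+\alpha\log(D/\alpha).$$

This proves (a) and (b), with $P'\cup\{j+1\}$ in place of $P$.

For the largest $i\in P''$, differentiating $e_0+G$ twice in $y_i$ gives $B_i=D_i^2\,\partial_{y_i}^2e_0$, which is free of $\theta$. Move the corresponding term of $G$ into $e_0$ and repeat. This proves (d). Finally,

$$\frac1{\det V_{u'}}=\frac1{\det V_u}\cdot\frac{b^{\dim z'}}{\det\Sigma}\cdot\frac{b^2}{\alpha}\qquad\text{at }b=\alpha/D .$$

This proves (c), with $m_{j+1}=1+\dim z'+\sum_{i\in P''}m_i$. The induction is complete.

It remains to prove (3), and we return to the original indices. We have $L_k=\kappa_1(\hat t)-\frac12\log\kappa_0''(\hat t)$. With (C2) this gives, for all $(x,\theta)$,

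$$L_k-L_{k-1}=\begin{cases}-\frac12\log q_k,&k\text{ normal},\\[2pt] \frac{p_k+1}2\log\alpha_k-\frac{p_k+2}2\log D_k-\frac{p_k}2\log b_k,&k\text{ gamma}.\end{cases} \tag{A.7}$$

The sum over $k$ is $L_d$, a function of $x$. So $\prod q_k$ is a function of $x$ times $\prod\alpha_k^{p_k+1}b_k^{-p_k}$. Since $J=\prod q_k\prod(D_k/b_k)$ and each $\alpha_k$ factorizes, (3) follows. ⋄

**Lemma 3.** *Assume (C1) and (C2).*

*(i) If (C3) holds, $\pi_0$ is a fiducial prior for every $n$ for which $S$ has a density.*

*(ii) Otherwise, let $g$ be the least index such that $\alpha_i=B_ib_g$ for some $i$. Then $\sigma_k=e^{\ell_{k,0}}$ exactly for $k<g$. At the index $g$, with $b=b_g$,*

$$K''=\frac{\alpha_g-p_g/(2n)}{b^2}-\sum_{l\ge1}\frac{l(l+1)\,C_l}{n^{l+1}b^{l+2}}. \tag{A.8}$$

*The $C_l$ are free of $b$, $C_1>0$, and $C_2$ and $C_3$ are not both zero.*

*Proof.* In case (i) put $g=d+1$. Stirling's series, with Bernoulli polynomials $\mathsf B_l$, reads

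$$R_p(z):=\log\Gamma(z-\tfrac p2)-(z-\tfrac{p+1}2)\log z+z-\tfrac12\log2\pi\ \sim\ \sum_{l\ge1}\frac{(-1)^{l+1}\mathsf B_{l+1}(-p/2)}{l(l+1)z^l}.$$

We claim that for $k<g$, almost surely,

$$T_k=n\psi_k+L_k-\tfrac k2\log(2\pi n)-\sum_{i\le k,\ i\text{ gamma}}R_{p_i}(n\alpha_i). \tag{A.9}$$

This is true for $k=0$. Suppose that it holds for $k-1$. The shapes $\alpha_i$ with $i<k$ are free of $\theta_k$, so $T_{k-1}$ identifies the conditional Laplace transform of $S_k$. At a normal index the law is normal with variance $nq_k$. At a gamma index, $S_k-ne_k$ is gamma with rate $b_k$ and shape $n\alpha_k-p_k/2$. This shape is positive because the conditional variance is positive. Now $T_k$ is $T_{k-1}-\theta_ks_k$ plus the conditional log density. Substituting that density and using (A.5) and (A.7) gives (A.9).

For these two laws, $\sigma_k$ is exactly $q_k$ and $D_k/b_k$ respectively, and the $k$-th factor of (1) has mass one on $I_k$. In case (i), $h_s=n^dp_\theta(s)J$ is therefore a probability density. By (3) it is the posterior for $\pi_0$.

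In case (ii), (A.9) with $k=g-1$ gives (A.8), where

$$C_l=\frac{(-1)^{l+1}}{l(l+1)}\sum_{i:\ \alpha_i=B_ib_g}\frac{\mathsf B_{l+1}(-p_i/2)}{B_i^{\,l}} .$$

Since $\mathsf B_2(a)=a^2-a+1/6$, we have $C_1>0$. Since $\mathsf B_3(a)=a(a-\frac12)(a-1)$, $C_2$ vanishes only if all the $p_i$ in the sum are zero. In that case $C_3\ne0$, because $\mathsf B_4(0)=-1/30$. ⋄

*Proof of Theorem 1 and Corollary 1.* Put $\ell_0=\log(J/\pi)$ and $\ell_l=\sum_k\ell_{k,l}$ for $l\ge1$. Let $\varepsilon=n^{-1/2}$ and $\theta=\hat\theta+\varepsilon v$. By (2), up to a term free of $v$, the logarithm of $h_{nx}/\pi(\cdot\mid nx)$ has the expansion $\sum_{j\ge1}\varepsilon^jQ_j(x,v)$, where

$$Q_j(x,v)=\sum_{2l+i=j,\ i\ge1}\frac1{i!}\,\partial_\theta^i\ell_l(x,\hat\theta)[v,\dots,v].$$

Both distributions give mass $1-O(n^{-N})$ to $|v|\le C\log n$. For the FD this is Proposition 1. For the posterior it follows from Laplace's method, the concavity of the log likelihood and the regularity of $\pi$. Local uniformity is obtained by applying propriety at the vertices of a simplex around $x$. On this set the posterior of $v$ converges, with its moments, to $N(0,V(\hat\theta)^{-1})$.

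Suppose that $Q_1,\dots,Q_{j-1}$ vanish identically. Normalizing the ratio of the densities gives

$$\varepsilon^{-j}\delta_n(x)\to E\,|Q_j(x,v)-EQ_j(x,v)|,\qquad v\sim N(0,V(\hat\theta)^{-1}), \tag{A.10}$$

locally uniformly. Since $Q_j(x,0)=0$, the limit vanishes only where $Q_j(x,\cdot)=0$. It remains to find the first nonzero $Q_j$.

The identity $Q_1\equiv0$ is (C0). Differentiating it along the diagonal shows that, under (C0), $Q_2\equiv0$ if and only if $\partial_x\partial_\theta\log J=0$ on the diagonal. Only $\sigma_k$ involves both $x_k$ and $\theta_k$. So, by (A.4) with $N=0$, the identities $Q_1\equiv Q_2\equiv0$ imply (C1).

Suppose also that $Q_3\equiv0$. Its linear part gives $\nabla_\theta\ell_1=0$ on the diagonal. We prove (C2) and $\ell_{k,1}\equiv0$ by induction on $k$. The terms $\ell_{i,1}$ with $i<k$ vanish, and those with $i>k$ are free of $\theta_k$. By (A.4) with $N=1$,

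$$0=\partial_{\theta_k}\ell_1=\tfrac12(\kappa_1''/\kappa_0'')'$$

on the diagonal. As the point on the diagonal varies, $(x_{<k},\theta_{\ge k})$ takes all its possible values. Thus $\kappa_1''$ is proportional to $\kappa_0''$, and Lemma 2 completes the induction.

We have shown that either $r\in\{1/2,1,3/2\}$ or (C0)–(C2) hold. Suppose now that (C0)–(C2) hold. Proposition 3 and (C0) give $\pi\propto\pi_0$, so $\ell_0$ is free of $\theta$. Lemma 2 gives $\ell_1\equiv0$. Hence $Q_1,\dots,Q_4$ all vanish.

If (C3) holds, the agreement is exact by Lemma 3(i). Otherwise apply (A.4) with $N=2$ at the index $g$ of Lemma 3(ii). By (A.8), at every point of the diagonal,

$$\partial_{\theta_g}\ell_2=\partial_{\theta_g}\ell_{g,2}=-\frac{C_1}{\alpha_gb_g^2}\ne0 .$$

So $Q_5(x,\cdot)\neq0$ for every $x$, and $r=5/2$.

For $d=1$, (C2) and (C3) are automatic under (C1), so only $r=1/2$ and $r=1$ can occur. Example 2 gives all four rates for $d=2$. Appending independent normal coordinates with known variance and flat priors gives them for $d>2$. Corollary 1 follows from the theorem and (3). ⋄

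*Proof of Theorem 2.* The first assertion is Lemma 3(i).

Suppose that $\Delta_n(\theta^0)=o(\varepsilon^{10})$ along a subsequence. Choose priors attaining this order, and let $\pi_n$ be the densities of their absolutely continuous parts. Put $x=\mu(\theta^0)+\varepsilon w$ and $\theta=\theta^0+\varepsilon v$. By (A.1) and (2), the measure $p_{\theta^0}(s)h_s(\theta)\,ds\,d\theta$ has a density in $(w,v)$ that is bounded away from zero on bounded sets. Hence, for suitable functions $A_n$,

$$\varepsilon^{-10}\Big\{\sum_k\log\sigma_k-\log\pi_n(\theta)-A_n(x)\Big\}\to0$$

in Lebesgue measure on bounded sets of $(w,v)$.

Take the double difference between two values $w_k,w_k'$ and two values $v_k,v_k'$. This removes $\pi_n$, $A_n$ and every $\sigma_i$ with $i\ne k$. By (2), what remains has a uniform expansion in $\varepsilon$ with polynomial coefficients. These coefficients must vanish through order $10$. The quadratic part of the coefficient of $\varepsilon^{2l+2}$ is

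$$(w_k-w_k')(v_k-v_k')\;\partial_{x_k}\partial_{\theta_k}\ell_{k,l}(\mu(\theta^0),\theta^0).$$

So $\theta^0$ is a common zero of these mixed derivatives, for all $k$ and all $l\le4$. They are analytic in $\theta^0$. Their common zero set is therefore null unless they vanish on the whole diagonal. We show that in the latter case (C1)–(C3) hold.

Applying (A.4) successively with $N=0,\dots,4$ gives $\mathcal S=O(n^{-5})$ at every index. In other words, $(K'')^{-1/2}$ is affine in $t$ modulo $n^{-5}$. Its leading coefficient gives (C1). Its next coefficient and Lemma 2 give (C2).

Suppose that (C3) fails, and expand $(K'')^{-1/2}$ using (A.8). The coefficient of $n^{-3}b^{-1}$ is $3C_2\alpha_g^{-3/2}$, and that of $n^{-4}b^{-2}$ is $6C_3\alpha_g^{-3/2}$. Both must vanish, which contradicts Lemma 3(ii). This proves the lower bound.

For sharpness take Example 2(c). There $\sigma_1=x_1/\beta$ exactly. Also, (A.8) holds with $b=t$, $\alpha_2=p_2=1$, $C_1=1/12$ and $C_2=0$. So $\mathcal S=O(n^{-4})$, and $K''$ is free of $x$.

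On a compact neighborhood of the true parameter take $\pi_n=\beta^{-1}(n^{-1}\partial_t^2T_1)^{1/2}$. By (A.9) this is free of $x$, and its expansion is $\beta^{-1}(K'')^{1/2}$. By Lemma 1 with $N=4$, up to a function of $x$,

$$\log(\sigma_1\sigma_2/\pi_n)=\log\frac{K'[t,\hat t]}{\{K''(t)K''(\hat t)\}^{1/2}}+O(n^{-5}).$$

The series on the right begins at order $n^{-4}$. Its coefficients are symmetric in $(t,\hat t)$ and vanish at $t=\hat t$. The right side is therefore

$$O\big(n^{-4}|t-\hat t|^2+n^{-5}\big)=O\big(n^{-5}(1+|v|^2)\big),\qquad v=\sqrt n\,(\theta-\hat\theta).$$

The argument leading to (A.10) gives a distance $O(n^{-5})$, uniformly for $x$ near the true mean. The other values of $x$ have exponentially small probability. For $d>2$, append independent normal coordinates as before. ⋄

*Details for Example 2.* For a sample of size $n$, the cumulant function (4) corresponds to

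$$S_1\sim\text{Gamma}\big(n(t+\gamma),\beta\big),\qquad S_2=n\log(S_1/n)-G_n .$$

Here $G_n$ is independent of $S_1$, and its law is the exponential tilt, by $e^{-tg}$, of a measure on $[0,\infty)$ with Laplace transform

$$\Lambda_n(t)=(t+\gamma)^{1/2}\exp\{n\kappa(t)-R_0(n(t+\gamma))\}.$$

In case (a) the model is classical. In cases (b) and (c) we must check that $\Lambda_1$ is a Laplace transform. Binet's formula states that

$$R_0(z)=\int_0^\infty e^{-zw}j(w)\,\frac{dw}w,\qquad j(w)=\frac12-\frac1w+\frac1{e^w-1}\in(0,\tfrac12).$$

Hence

$$-(\log\Lambda_1)'(t)=\int_0^\infty e^{-tw}\big[1-e^{-\gamma w}\{\tfrac12+j(w)\}\big]\,dw$$

is completely monotone. So is $\Lambda_1$, and Bernstein's theorem provides the measure.

In all three cases $M$ diverges on approaching the boundary of the quadrant $\beta,t>0$ along segments, so this quadrant is the natural parameter space. For large $n$, $\Lambda_n$ is integrable on vertical lines, so $G_n$ has a bounded density. So does $S_1$, and (A) follows.

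For each prior considered, integrating out $\beta$ leaves a posterior density for $t$ proportional to $e^{-tG_n}\pi(1,t)/\Lambda_n(t)$, where $\pi(1,t)$ is the prior density at $\beta=1$ and $G_n=n(\log x_1-x_2)>0$. For large $n$ this is bounded near zero and decays exponentially. The priors are therefore regular. ⋄
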